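\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{base}{Base Case}
\newtheorem{indcase}{Inductive Case}

\newcommand{\st}{\mathrel{<:}}
\newcommand{\ev}[1]{\llbracket #1\rrbracket^{\delta}\,}
\newcommand{\tri}[3]{\{#1\}\leadsto\{#2\}\mid #3}
\newcommand{\emp}{\mathit{emp}}
\newcommand{\shrink}{\mathit{shrink}}
\newcommand{\nf}[2]{#2{\downarrow_{#1}}}

\title{Proof-Carrying Plans: a Short Proof of Soundness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Proof-Carrying Plans (PCP) logic of Hill, Komendantskaya and Petrick is a
resource logic for certifying the output of AI planners. Its soundness theorem
says that a well-typed plan, run by a well-formed action handler on a world
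satisfying its precondition, yields a world satisfying its postcondition. The
published proof rests on nine lemmas, and justifies the frame rule by tracing a
judgement back to the declaration of its action. We prove the same theorem by
one induction on derivations, with no such tracing. The idea is that the
condition defining a well-formed handler is itself inductive: it passes from
declared actions to all derived judgements about single actions. The frame rule
then reduces to one identity, which says that overriding a state with a value it
already has changes nothing.
\end{abstract}

\section{Motivation}

An AI planner in the STRIPS tradition~\cite{strips} searches for a sequence of
actions that leads from an initial state to a goal. The PCP logic of Hill,
Komendantskaya and Petrick~\cite{HKP} certifies such a plan $f$, for a fragment
of the planning language PDDL, by deriving a judgement
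$\Gamma\vdash\tri{P}{Q}{f}$ from a context $\Gamma$ of action declarations. The
certificate is meaningful because of the main theorem of~\cite{HKP}: if the
program that executes actions, the \emph{handler}, is well-formed, then running
$f$ takes every world satisfying $P$ to a world satisfying $Q$.

Four of the five rules of the logic are routine. The difficulty is the Frame
rule, which adds a fact to both the pre- and the postcondition of an action. To
justify it, the proof in~\cite{HKP} recovers the declaration behind the premise,
compares its two states with the derived ones, and appeals to the handler afresh
to show that the added fact survives. In this paper we remove those steps by
changing the inductive hypothesis. The logic, the semantics and the theorem stay
the same.

\subsection{The proof by means of an example}

In BlocksWorld, the action of picking up a block $b$ has the states
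\begin{align*}
P&=(\mathit{handEmpty}\mapsto+)*(\mathit{onTable}\ b\mapsto+)
   *(\mathit{clear}\ b\mapsto+),\\
Q&=(\mathit{handEmpty}\mapsto-)*(\mathit{onTable}\ b\mapsto-)
   *(\mathit{clear}\ b\mapsto+)*(\mathit{holding}\ b\mapsto+).
\end{align*}
The usual reading is ``if $P$ holds before, then $Q$ holds after''. Frame does
not preserve this reading. It remains true when $Q$ is replaced by the empty
state, but becomes false if we then add $\mathit{holding}\ b\mapsto-$ to both
sides. So the usual inductive hypothesis is too weak to settle the Frame case
by itself.

A well-formed handler promises more:
\begin{quote}
if a state $S$ containing $P$ holds before, then $S$ \emph{overridden by} $Q$
holds after.
\end{quote}
Now add $\mathit{onTable}\ c\mapsto+$ to both $P$ and $Q$. Any $S$ that contains
the new precondition already has $c$ on the table, so overriding it by the new
postcondition or by the old one gives the same state. The promise for the framed
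judgement is thus a special case of the promise for the original one. It
therefore suffices to carry this promise through the induction for as long as
the plan is a single action, which is the only situation in which Frame applies.

\subsection{The Paper Structure}

Section~\ref{sec:logic} recalls the logic. Section~\ref{sec:sound} recalls the
semantics and proves soundness, for states and then for formulae. No lemma
of~\cite{HKP} or of any other paper is assumed. Section~\ref{sec:related}
compares the two proofs and credits earlier ideas.

\section{The PCP Logic}\label{sec:logic}

The definitions in this section and the next are those of~\cite{HKP}.

\subsection{Syntax}

\textbf{States.}
An \emph{atom} $A$ is a predicate applied to variables and constants, and is
\emph{ground} if it has no variables. A \emph{formula map} is a pair
$A\mapsto z$ with $z\in\{+,-\}$. A \emph{state} is a finite list of formula
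maps; $\emp$ is the empty list and $*$ is concatenation. A state is \emph{valid}
if no atom occurs in it twice. We write $\in$, $\subseteq$ and $=$ for states
regarded as sets of formula maps. In this reading a valid state is a partial
function from atoms to $\{+,-\}$.

\medskip\noindent\textbf{Actions and plans.}
An \emph{action} $a$ is an action name applied to variables and constants.
\emph{Plans} are given by $f::=\shrink\mid a\mid f;f$.

\medskip\noindent\textbf{Contexts.}
A \emph{context} $\Gamma$ consists of declarations
$\phi(\overline x);\tri{P(\overline x)}{Q(\overline x)}{\alpha(\overline x)}$,
where $\phi(\overline x)$ is a list of constraints $t=t'$ and $t\neq t'$. We
call $\tri{P}{Q}{a}$ an \emph{instance} of $\Gamma$ if it results from a
declaration by a ground substitution under which all the constraints hold
syntactically. Outside declarations, all atoms, states and actions are ground.

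\subsection{Subtyping and Override}

\emph{Subtyping} is generated by two rules: $P\st\emp$; and
$P\st A\mapsto z*Q$ whenever $P\st Q$ and $A\mapsto z\in P$. These test the maps
of the right-hand state one by one for membership in $P$, so
\begin{equation}\label{eq:sub}
P\st Q\iff Q\subseteq P.
\end{equation}

\begin{definition}[Override]
Let $S\setminus A$ be $S$ with any map for $A$ deleted. Then
\[
S\sqcup\emp=S,\qquad
S\sqcup(A\mapsto z*Q)=\bigl(A\mapsto z*(S\setminus A)\bigr)\sqcup Q.
\]
\end{definition}

Let $S$ and $Q$ be valid. Each step of the recursion sets the value at one atom
$A$ of $Q$ to $Q(A)$ and leaves all other atoms alone. Hence $S\sqcup Q$ is the
partial function that agrees with $Q$ where $Q$ is defined, and with $S$
elsewhere. In particular $Q\subseteq S\sqcup Q$. Moreover, if $Q*A\mapsto z$ is
valid, then
\begin{equation}\label{eq:key}
A\mapsto z\in S\quad\Longrightarrow\quad S\sqcup(Q*A\mapsto z)=S\sqcup Q.
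\end{equation}
Indeed, the two sides can differ only at $A$. There the left side has value $z$,
and the right side has value $S(A)=z$, because $Q$ is undefined at $A$.

\subsection{Rules}

Figure~\ref{fig:rules} lists the five rules, with the conclusion always written
using $P$ and $Q$. Frame applies only to a single action $a$. Shrink and
Composition conclude with a plan that is not a single action.

\begin{figure}[ht]
\begin{gather*}
\text{ApplyAction}\
\frac{\tri{P}{Q}{a}\ \text{ is an instance of }\Gamma}
     {\Gamma\vdash\tri{P}{Q}{a}}
\\[2ex]
\text{Frame}\
\frac{\Gamma\vdash\tri{P'}{Q'}{a}}{\Gamma\vdash\tri{P}{Q}{a}}
\quad\text{where $P$ is $P'*A\mapsto z$ and $Q$ is $Q'*A\mapsto z$}
\\[2ex]
\text{Weakening}\
\frac{P\st P'\quad\ \Gamma\vdash\tri{P'}{Q}{f}}{\Gamma\vdash\tri{P}{Q}{f}}
\qquad
\text{Shrink}\
\frac{Q'\st Q\quad\ \Gamma\vdash\tri{P}{Q'}{f_1}}
     {\Gamma\vdash\tri{P}{Q}{f_1;\shrink}}
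\\[2ex]
\text{Composition}\
\frac{Q'\st P'\qquad\Gamma\vdash\tri{P}{Q'}{f_1}\qquad
      \Gamma\vdash\tri{P'}{Q}{f_2}}
     {\Gamma\vdash\tri{P}{Q}{f_1;f_2}}
\end{gather*}
\caption{The PCP logic. As in~\cite{HKP}, every state in a rule must be valid.}
\label{fig:rules}
\end{figure}

\section{Soundness of the PCP Logic}\label{sec:sound}

\subsection{Possible World Semantics}

A \emph{world} $w$ is a set of ground atoms. The formula maps true in $w$ form
the set
\[
L(w)=\{A\mapsto+\;:\;A\in w\}\cup\{A\mapsto-\;:\;A\notin w\}.
\]
For a state $S$, the notation $\langle w_S\rangle$ stands for the set of worlds
that contain every atom mapped to $+$ by $S$ and no atom mapped to $-$. In other
words,
\begin{equation}\label{eq:world}
w\in\langle w_S\rangle\iff S\subseteq L(w).
\end{equation}

\begin{definition}[Formulae and Normalisation]
\emph{PDDL formulae} are given by $F::=A\mid\neg A\mid F\wedge F$. Writing $-z$
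for the polarity opposite to $z$, satisfaction and normalisation are defined by
\begin{align*}
w\models_z A&\iff A\mapsto z\in L(w),
 & \nf{z}{A}\,S&=A\mapsto z*S,\\
w\models_z\neg A&\iff w\models_{-z}A,
 & \nf{z}{(\neg A)}\,S&=\nf{-z}{A}\,S,\\
w\models_z F\wedge F'&\iff w\models_z F\text{ and }w\models_z F',
 & \nf{z}{(F\wedge F')}\,S&=\nf{z}{F'}\,(\nf{z}{F}\,S).
\end{align*}
The state $\nf{z}{F}\,\emp$ is abbreviated to $\nf{z}{F}$.
\end{definition}

The next fact is known, and serves only to restate soundness in terms of
formulae.

\begin{theorem}[Normalisation~\cite{PADL}]\label{thm:norm}
$w\models_z F$ if and only if $w\in\langle w_{\nf{z}{F}}\rangle$.
\end{theorem}

\begin{proof}
By induction on $F$, for every state $S$, valid or not,
\[
\nf{z}{F}\,S\subseteq L(w)\iff w\models_z F\text{ and }S\subseteq L(w).
\]
For $A$ and $\neg A$ this is the definition. For $F\wedge F'$, apply the
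hypothesis to $F'$ and then to $F$. Now take $S=\emp$ and use~\eqref{eq:world}.
\end{proof}

\subsection{Soundness Theorem}

\begin{definition}[Evaluation]
A \emph{handler} $\delta$ assigns a world $\delta\,a\,w$ to each action $a$ and
world $w$. It evaluates plans by
\[
\ev{\shrink}w=w,\qquad \ev{a}w=\delta\,a\,w,\qquad
\ev{f_1;f_2}w=\ev{f_2}(\ev{f_1}w).
\]
\end{definition}

\begin{definition}[Well-Formed Handler]\label{def:wf}
A handler $\delta$ is \emph{well-formed} for $\Gamma$ if
$\delta\,a\,w\in\langle w_{S\sqcup Q}\rangle$ whenever $\tri{P}{Q}{a}$ is an
instance of $\Gamma$, $S\st P$ and $w\in\langle w_S\rangle$. Here $P$, $Q$ and
$S$ range over valid states.
\end{definition}

By \eqref{eq:sub} and~\eqref{eq:world}, this asks each such instance to satisfy
\begin{equation}\label{eq:W}\tag{W}
P\subseteq S\subseteq L(w)\ \Longrightarrow\ S\sqcup Q\subseteq L(\delta\,a\,w)
\qquad\text{for all valid $S$ and all $w$.}
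\end{equation}

\begin{theorem}[Soundness for States]\label{thm:main}
Let $\Gamma\vdash\tri{P}{Q}{f}$ be derivable and let $\delta$ be well-formed
for $\Gamma$. If $w\in\langle w_P\rangle$, then
$\ev{f}w\in\langle w_Q\rangle$.
\end{theorem}

\begin{proof}
By \eqref{eq:world}, the claim is
\begin{equation}\label{eq:H}\tag{H}
P\subseteq L(w)\ \Longrightarrow\ Q\subseteq L(\ev{f}w)
\qquad\text{for all $w$.}
\end{equation}
We show by induction on the derivation that \eqref{eq:H} holds, and that
\eqref{eq:W} also holds if $f$ is an action $a$. For an action it suffices to
check \eqref{eq:W}: taking $S=P$ then gives \eqref{eq:H}, since
$Q\subseteq P\sqcup Q$. We use the names of Figure~\ref{fig:rules} and read
subtyping by~\eqref{eq:sub}.

\begin{base}[ApplyAction]
\eqref{eq:W} holds because $\delta$ is well-formed.
\end{base}

\begin{indcase}[Weakening]
Since $P'\subseteq P$, the antecedents of \eqref{eq:H} and \eqref{eq:W} imply
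those for the premise. The consequents are unchanged.
\end{indcase}

\begin{indcase}[Shrink]
If $P\subseteq L(w)$, then \eqref{eq:H} for the premise gives
$Q\subseteq Q'\subseteq L(\ev{f_1}w)=L(\ev{f}w)$.
\end{indcase}

\begin{indcase}[Composition]
If $P\subseteq L(w)$, then \eqref{eq:H} for the first premise gives
$P'\subseteq Q'\subseteq L(\ev{f_1}w)$. So \eqref{eq:H} for the second gives
$Q\subseteq L(\ev{f_2}(\ev{f_1}w))=L(\ev{f}w)$.
\end{indcase}

\begin{indcase}[Frame]
Let $S$ be valid with $P\subseteq S\subseteq L(w)$. Then $A\mapsto z\in S$ and
$P'\subseteq S$. So \eqref{eq:key} and \eqref{eq:W} for the premise give
$S\sqcup Q=S\sqcup Q'\subseteq L(\delta\,a\,w)$.
\end{indcase}
\noindent This covers all five rules.
\end{proof}

\begin{theorem}[Soundness for Formulae]\label{thm:formulae}
Let $\Gamma\vdash\tri{\nf{+}{F_1}}{\nf{+}{F_2}}{f}$ be derivable and let
$\delta$ be well-formed for $\Gamma$. If $w\models_+F_1$, then
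$\ev{f}w\models_+F_2$.
\end{theorem}

\begin{proof}
This is Theorem~\ref{thm:main} with its hypothesis and conclusion rewritten by
Theorem~\ref{thm:norm}.
\end{proof}

\section{Conclusions, Related and Future Work}\label{sec:related}

Theorems~\ref{thm:main} and~\ref{thm:formulae} are the two soundness theorems
of~\cite[Section~3.2]{HKP}, for all five rules and every well-formed handler. We
obtained them from the observation that Frame and Weakening preserve the
well-formedness condition~\eqref{eq:W}.

\medskip\noindent\textbf{The Original Proof.}
The only earlier proof of these theorems known to us is that of~\cite{HKP}.
Besides normalisation it uses nine lemmas, whose proofs are given in Agda. Seven
are elementary facts about subtyping, override and worlds. What we need of these
follows directly from reading states as sets, and this part of the saving is a
matter of notation. Our Weakening, Shrink and Composition cases are the usual
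arguments of Hoare logic~\cite{hoare}, as they are in~\cite{HKP}.

The structural saving is in the Frame case. The original base case obtains
$P\sqcup Q$ from the handler and keeps only $Q$, so the Frame case has to
reconstruct what was discarded. It does so with the remaining two lemmas
\cite[Lemmas~6 and~7]{HKP}, which relate the pre- and postcondition of an
arbitrary derived judgement about an action to a declaration in $\Gamma$.
Uniqueness of declarations ensures that both lemmas speak of the same one. The
case then invokes well-formedness a second time, shows that the framed atom is
absent from the declared postcondition, and joins the result to the inductive
hypothesis. None of these steps occurs in our Frame case, which uses only the
inductive hypothesis and~\eqref{eq:key}. The context is consulted in the base
case alone, and uniqueness of declarations is never needed.

\medskip\noindent\textbf{Other Calculi for Plans.}
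Subtyping, override, normalisation and handlers go back to the earlier calculus
of Schwaab et al.~\cite{PADL}. Later work by Hill et al.~\cite{TyDe} simplifies
the formalisation by using a two-rule calculus that tracks a whole world. That
calculus has no frame rule, so its soundness is a different statement. The
soundness of STRIPS itself was studied by Lifschitz~\cite{lifschitz} and
mechanised by Abdulaziz and Lammich~\cite{AL}. Treating states as sets of
literals and effects as overriding updates is standard in planning; see
e.g.~\cite{edelkamp}.

\medskip\noindent\textbf{Building Frames into Triples.}
It is a known technique in Separation logic to validate a frame rule by
quantifying over frames in the meaning of a triple, as in Birkedal and
Yang~\cite{BY} and in the Views framework~\cite{views}. The quantifier over $S$
in~\eqref{eq:W} plays that role, and we do not claim the technique as new.
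Likewise, \eqref{eq:key} is a form of the familiar law that writing back a value
just read has no effect, called GetPut for lenses~\cite{lenses}. Our
contribution is to notice that the PCP logic already contains a suitable
quantified condition in Definition~\ref{def:wf}, and that \eqref{eq:key} makes
it inductive. No further semantic notion has to be introduced, and nothing has
to be verified for declared actions.

\medskip\noindent\textbf{Future Work.}
Unlike the original, our proof has not been machine-checked. An Agda version
over lists would need to formalise \eqref{eq:sub} and the description of
override in Section~\ref{sec:logic}, but no auxiliary lemma about derivations.

\end{document}
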